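# On the critical Hölder exponents of the gap in the two-dimensional compressible Reynolds equation. Application to the formation of vacuum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary compressible Reynolds equation in a smooth bounded plane domain, with constant ambient pressure and a gap lying between two positive constants. If the gap is Hölder continuous of exponent $1/4$, the ratio of the pressure to the ambient pressure has positive upper and lower bounds independent of the bearing and Knudsen numbers. For gaps of bounded variation, any exponent above $1/5$ suffices. Neither threshold can be lowered. At zero Knudsen number and large bearing number, a gap which is Hölder continuous of every exponent below $1/4$ can make the pressure vanish on a set of positive measure. For each exponent below $1/5$, a Hölder gap of bounded variation can make it vanish at a point.

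## 1. Introduction

A magnetic head flies on a film of air whose pressure is produced by the shape of the slider. Efficient shapes are seldom smooth, and the bearing number is very large in practice. One therefore wants estimates of the pressure which require little regularity of the shape and do not deteriorate with the speed. The pressure $y$ under a gap $u$ solves the compressible Reynolds equation [3]:

$$\begin{cases}\nabla\cdot[(u^3y+6Ku^2)\nabla y]=\Lambda\cdot\nabla(uy)& x\in\Omega\\ y=p_a& x\in\partial\Omega.\end{cases}\tag{1.1}$$

Here $\Omega\subset\mathbb R^2$ is a smooth bounded domain, $K\ge0$ is the Knudsen number, $\Lambda\ne0$ is the bearing number and $p_a>0$ is a constant. We assume $0<\alpha\le u\le\beta$, and choose the axes so that $\Lambda=(\lambda,0)$ with $\lambda>0$.

Chipot and Luskin [6] solved (1.1) for Lipschitz gaps. For the continuum equation ($K=0$), Grigor'ev, Lupulyak and Shinder [10] found a unique positive solution when $u\in C^{1,\gamma}$, and Tello [14] treated piecewise constant gaps. Ciuperca, El Alaoui Talibi and Jai [7] showed that $u\in L^\infty$ gives existence and uniqueness when $K>0$. They then optimized the slider over

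$$U_{ad}=\{u\in BV(\Omega):\ \alpha\le u\le\beta,\ TV(u)\le c\},$$

where $TV$ is the total variation. Buscaglia, Ciuperca and Jai [4] extended the theory for discontinuous gaps to other models; see [13] for a recent application to a degenerate one.

In [7] a "positive" solution is a nonnegative one, and the upper bound obtained for it grows with $\lambda$. This leaves the question of which gaps satisfy

$$C^{-1}p_a\le y\le Cp_a\quad\text{in }\Omega,\qquad C\text{ independent of }\Lambda,\ K,\ p_a.\tag{1.2}$$

For $K=0$ the equation degenerates at $y=0$, and one may also ask whether the pressure can vanish. To our knowledge, strict positivity for $K=0$ has not been proved in any Hölder class of exponent less than one, and no example of vacuum has been given. We obtain the following answers.

- Estimate (1.2) holds if $u\in C^{0,1/4}(\bar\Omega)$, and also if $u\in U_{ad}\cap C^{0,\gamma}(\bar\Omega)$ with $\gamma>1/5$ (Theorem 3.4).
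- For any fixed $K\ge0$, neither inequality in (1.2) holds uniformly on a $C^{0,\gamma}$ neighbourhood of the flat gap if $\gamma<1/4$. If $\gamma<1/5$, no positive bound on $TV(u)$ restores them (Theorem 4.2).
- For $K=0$ and large $\lambda/p_a$, a gap with modulus of continuity $r^{1/4}\log^7(e+1/r)$ can create a vacuum on all but an arbitrarily small fraction of a given interior rectangle with sides parallel to the axes (Theorem 5.2). For $\gamma<1/5$, a gap in $BV\cap C^{0,\gamma}$ can create a vacuum point (Theorem 5.3).

The exponents can be guessed as follows. Oblique grooves of depth $\delta$ and period $\epsilon=1/\lambda$ push the gas sideways with relative speed $\delta^2$. This drift overcomes diffusion across a width $\epsilon/\delta^2$, after a length $\epsilon/\delta^4$. With $\delta=\epsilon^\gamma$, that length is small when $\gamma<1/4$. The total variation of the patch is of order $\epsilon/\delta^5$, which is small when $\gamma<1/5$.

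Pumping by oblique grooves is classical in bearing design [16], and we compute it by a two-scale expansion [2] (see [11] for the homogenization of (1.1)). The uniform bounds combine Bony's decomposition of products [1] with the perturbed test function idea of Evans [8].

Section 2 contains preliminary results on (1.1). In Section 3 we prove (1.2). In Section 4 we study grooved gaps and show that the thresholds are sharp. The examples of vacuum are built in Section 5.

## 2. Preliminary study of the state equation

We set

$$A(u,y)=u^3y+6Ku^2,\qquad \mathcal Ry=\nabla\cdot\big(\lambda uy\,e_1-A(u,y)\nabla y\big).$$

**Definition 2.1.** A weak solution of (1.1) is a bounded function $y\in p_a+H^1_0(\Omega)$ such that $y\ge0$ and $\mathcal Ry=0$ in the sense of distributions.

We use three known facts.

- For $K>0$ and $p_a\ge0$ there is a unique weak solution, and it is nondecreasing in $p_a$ [7, Theorems 2.6 and 2.7].
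- If $a$ is bounded and uniformly positive and $F$ is a bounded vector field, the only solution $w\in H_0^1(\Omega)$ of $\nabla\cdot(a\nabla w-Fw)=0$ is zero [7, Theorem 3.1].
- For such $a$ and $F$, the solution $w\in H_0^1(\Omega)$ of $\nabla\cdot(a\nabla w-F)=0$ satisfies a Hölder estimate on $\bar\Omega$ depending only on $\Omega$ and the bounds on $a,F$ [9, Theorems 8.16 and 8.29].

Applying the last fact to $y-p_a$ if $K>0$, and to $y^2-p_a^2$ if $K=0$, we see that weak solutions are continuous on $\bar\Omega$.

The first lemma is a variant of the truncation argument of Carrillo and Chipot [5].

**Lemma 2.2.** *Let $K\ge0$, let $O\subset\Omega$ be open, and let $y_1,y_2\in H^1(O)\cap C(\bar O)$ be nonnegative, with $y_1\le y_2$ on $\partial O$. Suppose that $\mathcal Ry_2-\mathcal Ry_1=f\in L^1_{loc}(O)$, where $f\ge0$ in $O$ and $f>0$ a.e. on a dense open subset. Then $y_1\le y_2$ in $O$.*

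*Proof.* Set $w=y_1-y_2$ and $F=\lambda ue_1-u^3\nabla y_2\in L^2(O)$. For $\nu>0$ the function $\varphi_\nu=\min((w-\nu)^+/\nu,1)$ has compact support in $O$. On $O_\nu=\{\nu<w<2\nu\}$ we have $A(u,y_1)\ge\alpha^3w$. Hence

$$\int_Of\varphi_\nu\,dx=\frac1\nu\int_{O_\nu}\big(wF\cdot\nabla w-A(u,y_1)|\nabla w|^2\big)dx\le\frac1{2\alpha^3}\int_{O_\nu}|F|^2dx.$$

The right side tends to zero with $\nu$. By Fatou's lemma $f=0$ a.e. on the open set $\{w>0\}$, which must therefore be empty. □

**Lemma 2.3.** *For $K>0$ the weak solution is strictly positive, and*

$$|y-p_a|+K|\log(y/p_a)|\le C\lambda,\qquad\|\nabla y\|_{L^2(\Omega)}\le C\lambda,\tag{2.1}$$

*with $C=C(\Omega,\alpha,\beta)$.*

*Proof.* For $0<\nu\le K$ set $\Theta(p)=p+K\log(p+\nu)$ and $z=|\Theta(y)-\Theta(p_a)|\in H_0^1(\Omega)$. Given $l\ge0$, define $\varphi$ by $\varphi(p_a)=0$ and

$$\varphi'(p)=\frac{\Theta'(p)}{p+\nu}\,\mathbf 1_{\{|\Theta(p)-\Theta(p_a)|>l\}}.$$

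We test (1.1) with $\varphi(y)$. Since $A(u,y)\ge C^{-1}(y+\nu)\Theta'(y)$, we get $\int_{z>l}|\nabla z|^2\le C\lambda\int_{z>l}|\nabla z|$, and so

$$\int_{z>l}|\nabla z|^2dx\le C\lambda^2|\{z>l\}|.$$

The case $l=0$ gives the gradient bound, because $\Theta'\ge1$. The Sobolev inequality gives $(l'-l)^4|\{z>l'\}|\le C\lambda^4|\{z>l\}|^2$ for $l'>l$. Stampacchia's iteration [12, Chapter II, Lemma B.1] then yields $z\le C\lambda$. We let $\nu\to0$. □

By (2.1), a subsequence of the solutions converges as $K\to0$, weakly in $H^1$ and boundedly a.e. Its limit is a weak solution for $K=0$.

## 3. Uniform bounds for the pressure

We denote by $[u]_\gamma$ the Hölder seminorm. In this section one of the following hypotheses is assumed:

$$\gamma=1/4,\qquad[u]_\gamma\le H;\tag{$H_1$}$$

$$1/5<\gamma<1/4,\qquad[u]_\gamma\le H,\qquad TV(u)\le c.\tag{$H_2$}$$

For a function $v$ on $\mathbb R^2$ we set $\|v\|_*=\|v\|_\infty+[v]_\gamma$ under $(H_1)$. Under $(H_2)$ we add the term $(TV(v)[v]_\gamma^5)^{1/6}$, and we write $\tau=(5\gamma-1)/6>0$.

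### 3.1. Construction of barriers

The letters $N,L$ run through $1,2,4,\dots$ We use the Littlewood–Paley decomposition $I=\sum P_N$ on $\mathbb R^2$. The symbol of $P_1$ is supported in $|\xi|\le2$, and that of $P_N$, $N\ge2$, in $N/2\le|\xi|\le2N$. Bernstein's inequalities [1, Lemma 2.1] state that $\|\nabla P_Na\|_q\le CN\|P_Na\|_q$, and that $N\|P_Na\|_q\le C\|\nabla P_Na\|_q$ for $N\ge2$.

Let $R\ge1$, $N_R=\min(N,R)$ and $V_N=N^2\min(1,N/R)$. We define weights by

$$\begin{aligned}\sigma_{N,q}&=N^{-3/4}+(RN)^{-1/4},&&q=\infty,&&\text{under }(H_1),\\ \sigma_{N,q}&=N^{-\tau}V_N^{-1/q},&&q\in\{6,\infty\},&&\text{under }(H_2).\end{aligned}$$

The ratios $\sigma_{2N,q}/\sigma_{N,q}$ lie in a compact subset of $(0,1)$ independent of $R$, and $1\le\sigma_{1,\infty}\le2$. Let $\mathcal X\subset\mathcal A$ be the Banach spaces of bounded continuous functions with norms

$$\|a\|_{\mathcal A}=\|P_1a\|_\infty+\sup_{N,q}\frac{\|\nabla P_Na\|_q}{N\sigma_{N,q}},\qquad\|h\|_{\mathcal X}=\|P_1h\|_\infty+\sup_{N,q}\frac{\|\nabla P_Nh\|_q}{N_R\,\sigma_{N,q}}.$$

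Summing the blocks shows that $\mathcal X\subset C^1(\mathbb R^2)$ and that

$$\|a\|_\infty\le C\|a\|_{\mathcal A},\qquad\|P_{\ge N}a\|_q\le C\sigma_{N,q}\|a\|_{\mathcal A}\quad(N\ge2).\tag{3.1}$$

Finally we set $T=(1+R\partial_1-\Delta)^{-1}$, that is,

$$TF(x)=\int_0^\infty e^{-t}(e^{t\Delta}F)(x-tRe_1)\,dt.$$

**Lemma 3.1.** *With $C$ depending only on $\gamma$, we have:*

1. $\|v(\cdot/R)\|_{\mathcal A}\le C\|v\|_*$;
2. $\|ab\|_{\mathcal A}\le C\|a\|_{\mathcal A}\|b\|_{\mathcal A}$;
3. $\|Ta\|_{\mathcal X}+\|R\partial_1Ta\|_{\mathcal X}\le C\|a\|_{\mathcal A}$;
4. $\|T\nabla\cdot(a\nabla h)\|_{\mathcal X}\le C\|a\|_{\mathcal A}\|h\|_{\mathcal X}$.

*Proof.* By homogeneity we may suppose that all the norms on the right equal one.

(1) Let $v_R=v(\cdot/R)$. The bound $\|\nabla P_Nv_R\|_\infty\le CN(RN)^{-\gamma}[v]_\gamma$ settles the case $q=\infty$. Under $(H_2)$ we also have $\|\nabla P_Nv_R\|_1\le CR\,TV(v)$. Since $V_N\le N^2$, interpolation gives

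$$\|\nabla P_Nv_R\|_6^6\le CN^4(RN)^{1-5\gamma}\le CN^{4-6\tau}\le C(N\sigma_{N,6})^6.$$

(2) Let $a^\flat=P_{\le\max(1,N/16)}a$, and define $b^\flat$ likewise. By (3.1), $\|ab-a^\flat b^\flat\|_q\le C\sigma_{N,q}$. If $N\ge16$, then $P_N(a^\flat b^\flat)=0$. If $N\le8$, the product rule gives $\|\nabla(a^\flat b^\flat)\|_q\le C\sigma_{1,q}$.

(3) Let $\tilde P_N$ be the sum of $P_N$ and its neighbours. Integration by parts in the Fourier integral bounds the kernel of $e^{-t}e^{t\Delta}\tilde P_N$ by $Ce^{-tN^2/C}N^2(1+N|x|)^{-3}$. We translate by $tRe_1$ and integrate in $t$. The kernel of $T\tilde P_N$ then has $L^1$ norm at most $CN^{-2}$, and $L^\infty$ norm at most $C\min(1,N/R)=CN^{-2}V_N$. By Young's inequality,

$$N^2\|TP_NF\|_q\le CV_N^{1/p-1/q}\|P_NF\|_p,\qquad1\le p\le q\le\infty.\tag{3.2}$$

On the block $N$, the operator $R\partial_1T$ thus has $L^q$ norm at most $CR/N$. Its norm is also at most $C$, because $R\partial_1T=I-T+\Delta T$. So both $T$ and $R\partial_1T$ have norm at most $CN_R/N$ on this block, which proves (3).

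(4) By Bernstein's inequality it suffices to prove

$$N^2\|TP_N(a\nabla h)\|_q\le CN_R\,\sigma_{N,q}.\tag{3.3}$$

We write $a\nabla h=\sum_La\nabla P_Lh$. In the terms with $L<N/8$ we may replace $a$ by $P_{\ge N/8}a$ without changing their image under $P_N$. Their sum then has $L^q$ norm at most

$$C\sigma_{N,q}\sum_{L<N}L_R\,\sigma_{L,\infty}\le CN_R\,\sigma_{N,q}.$$

The terms with $N/8\le L\le8N$ satisfy the same bound, since $a$ is bounded. For these two groups we apply (3.2) with $p=q$.

The remaining terms may be replaced by $F=\sum_{L>8N}(P_{\ge L/8}a)\nabla P_Lh$. It is here that the values $1/4$ and $1/5$ matter.

Under $(H_1)$ we have $\|F\|_\infty\le C\sum_{L>N}L_R\,\sigma_{L,\infty}^2$. If $N>R$, this is at most $CR\sigma_{N,\infty}$. If $N\le R$, then $N_R\,\sigma_{N,\infty}\ge1$, while

$$\sum_LL_R\,\sigma_{L,\infty}^2\le2\sum_LL^{-1/2}+2\sum_L\frac{\min(L,R)}{\sqrt{RL}}\le C.$$

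In both cases (3.2) gives (3.3).

Under $(H_2)$, the quantity $L_RV_L^{-1/3}=R^{1/3}\min(1,R/L)^{2/3}$ is nonincreasing in $L$. Hence

$$\|F\|_3\le C\sum_{L>N}L_R\,\sigma_{L,6}^2\le CN^{-2\tau}N_RV_N^{-1/3},$$

and (3.2) with $p=3$ gives (3.3) for $q=6$ and $q=\infty$. □

For $0<\epsilon\le1$ and $0\le\vartheta\le1$ we consider the normalized operator

$$\hat{\mathcal R}Y=\partial_1((1+v)Y)-\epsilon\nabla\cdot(\hat A\nabla Y),\qquad\hat A=\vartheta(1+v)^3Y+(1-\vartheta)(1+v)^2.$$

**Lemma 3.2.** *Let $\psi\in C_c^\infty(\mathbb R^2)$. There are $k_0,C>0$, depending only on $\psi$ and $\gamma$, with the following property. If $|k|\le k_0$ and $\|v\|_*\le k^2$, there exists $Y\in C^1(\mathbb R^2)$ such that*

$$\|Y-1-k\psi\|_\infty+\|\hat{\mathcal R}Y-k(\partial_1\psi-\epsilon\Delta\psi)\|_\infty\le Ck^2.$$

*Proof.* We look for $Y=1+h$ satisfying

$$h+\hat{\mathcal R}(1+h)=f,\qquad f=k(\psi+\partial_1\psi-\epsilon\Delta\psi).\tag{3.4}$$

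Take $R=\epsilon^{-1/2}$ and express all functions in the variable $Rx$. Then $Tf=k\psi$, and (3.4) follows from

$$h=Tf-R\partial_1T(v+vh)+T\nabla\cdot((\hat A-1)\nabla h).$$

By Lemma 3.1, $\|Tf\|_{\mathcal X}\le C_1|k|$ and $\|v\|_{\mathcal A}\le Ck^2$. Moreover $\hat A-1$ is a polynomial in $(v,h)$ without constant term. On the ball $\|h\|_{\mathcal X}\le2C_1|k|$, the last two terms therefore have norm at most $Ck^2$ and Lipschitz constant at most $C|k|$.

For small $k$ the contraction principle gives a solution with $\|h-k\psi\|_\infty\le Ck^2$. The estimate of $\hat{\mathcal R}Y=f-h$ follows. □

### 3.2. Upper and lower bounds

In this subsection the constants depend only on $\Omega,\alpha,\beta,H$ and, under $(H_2)$, on $\gamma$ and $c$.

**Lemma 3.3.** *There are $\mu,C>0$ with the following property. Let $K>0$, let $y$ solve (1.1), and let $y_0=y(x_0)$. Suppose that either*

*(i) $x_0$ minimizes $ye^{\mu x_1}$ over $\bar\Omega$ and $y_0\le p_a/2$, or*

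*(ii) $x_0$ maximizes $ye^{-\mu x_1}$ over $\bar\Omega$ and $y_0\ge2p_a$.*

*Then $\lambda\le C(y_0+K)$.*

*Proof.* Fix $\psi\in C_c^\infty(\mathbb R^2)$ equal to $\xi_1+(|\xi|^2-1/2)/12$ for $|\xi|\le1$. On this disc $\partial_1\psi-\epsilon\Delta\psi\ge1/2$. We can thus fix $k_1>0$ so small that, for $k=\pm k_1$, the function $Y$ of Lemma 3.2 satisfies on the disc

$$\frac12\le Y\le2,\qquad\frac{\hat{\mathcal R}Y}k\ge\frac14,\qquad\left|\frac{Y-e^{k\xi_1}}k-\frac{|\xi|^2-1/2}{12}\right|<\frac1{24}.\tag{3.5}$$

Extend $u$ to $\mathbb R^2$ by local reflections and a cutoff. The Hölder seminorm of the extension, and under $(H_2)$ its total variation, are at most some constant $H'$. Let $u_0=u(x_0)$, and let $v(\xi)$ be $u(x_0+r\xi)/u_0-1$ truncated at the levels $\pm H'r^\gamma/\alpha$. The truncation changes nothing for $|\xi|\le1$.

We have $\|v\|_*\le Cr^\gamma$ under $(H_1)$. Under $(H_2)$ we have $TV(v)\le C/r$, so $\|v\|_*\le C(r^\gamma+r^\tau)$. Fix $r$ so that these bounds are at most $k_1^2$, and set $\mu=k_1/r$.

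In both cases $x_0\in\Omega$, and $y_0>0$ by Lemma 2.3. On $O=\{|\xi|<1:\ x_0+r\xi\in\Omega\}$, the function $\hat y(\xi)=y(x_0+r\xi)/y_0$ solves $\hat{\mathcal R}\hat y=0$ with

$$\epsilon=\frac{u_0^2y_0+6Ku_0}{\lambda r},\qquad\vartheta=\frac{u_0y_0}{u_0y_0+6K}.$$

It is enough to show that $\epsilon>1$. Suppose that $\epsilon\le1$, and take $k=-k_1$ in case (i), $k=k_1$ in case (ii). The choice of $x_0$ means that $(e^{k\xi_1}-\hat y)/k\ge0$ on $\bar O$. By (3.5), $(Y-\hat y)/k\ge0$ at the points of $\partial O$ where $|\xi|=1$. The same holds on the rest of $\partial O$, where $\hat y=p_a/y_0$ is at least $2$ in case (i) and at most $1/2$ in case (ii).

Lemma 2.2, applied in the original variables, gives $(Y-\hat y)/k\ge0$ in $O$. But $\hat y(0)=1$, and (3.5) gives $(Y(0)-1)/k<0$. This is a contradiction. □

**Theorem 3.4.** *Under $(H_1)$ or $(H_2)$, problem (1.1) has a unique weak solution for every $K\ge0$, $\lambda>0$ and $p_a>0$, and*

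$$C^{-1}p_a\le y\le Cp_a\quad\text{in }\Omega.$$

*The constant $C$ depends only on $\Omega,\alpha,\beta,H$ and, under $(H_2)$, on $\gamma$ and $c$.*

*Proof.* After a translation, $0\le x_1\le d$ on $\Omega$, where $d$ is its diameter. We first take $K>0$.

*Lower bound.* Let $x_0$ minimize $ye^{\mu x_1}$, so that $y\ge e^{-\mu d}y_0$. We may assume $y_0\le p_a/2$. By Lemmas 2.3 and 3.3,

$$(y_0+K)\log\frac{p_a}{y_0}\le p_a-y_0+K\log\frac{p_a}{y_0}\le C\lambda\le C(y_0+K).$$

Thus $p_a/y_0\le C$.

*Upper bound.* For $0\le P\le p_a$ let $y^P$ be the solution with boundary value $P$, and set $m(P)=\max y^Pe^{-\mu x_1}$. Since $0\le y^P\le y$, these solutions are bounded in $H^1(\Omega)$ and in a Hölder space on $\bar\Omega$. Compactness and uniqueness show that $m$ is continuous, with $m(0)=0$.

If $m(p_a)\le2p_a$, then $y\le2e^{\mu d}p_a$. Otherwise $m(P)=2p_a$ for some $P\in(0,p_a)$. At the corresponding maximum point, $y^P$ lies between $2P$ and $2e^{\mu d}p_a$. Lemma 3.3, applied to $y^P$, gives $\lambda\le C(p_a+K)$. Wherever $y>p_a$, Lemma 2.3 now yields

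$$(p_a+K)\log\frac y{p_a}\le y-p_a+K\log\frac y{p_a}\le C(p_a+K),$$

which is the upper bound.

*The case $K=0$.* Letting $K\to0$ we obtain a weak solution $y$ with the same bounds. If $\tilde y$ is any weak solution, then $w=\tilde y^2-y^2\in H_0^1(\Omega)$ satisfies

$$\nabla\cdot\Big(\frac{u^3}2\nabla w-\frac{u\Lambda}{y+\tilde y}\,w\Big)=0.$$

The coefficients are bounded because $y\ge p_a/C$. Hence $w=0$. □

## 4. Study of grooved gaps

### 4.1. The transverse flux produced by grooves

In this subsection $\lambda=1$, $\kappa=6K$, and the space variable is denoted by $X$. For $0<\delta\le1$ we introduce the slow variables $(t,s)=(\delta^4X_1,\delta^2X_2)$ and the gap

$$u=1+\delta U,\qquad U=a(t,s)\cos X_1\cos X_2+b(t,s)\sin X_1\sin X_2.\tag{4.1}$$

For a positive function $\phi(t,s)$ we set

$$B(\phi)=\frac{\phi(\phi+\kappa)(3\phi+2\kappa)}{1+4(\phi+\kappa)^2},\qquad E(\phi)=\phi_t+\big(abB(\phi)\big)_s-\big((\phi+\kappa)\phi_s\big)_s.$$

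Since $B>0$, any smooth compactly supported function $g$ can be written as $abB(\phi)$: we take

$$a\text{ a cutoff equal to }1\text{ on the support of }g,\qquad b=g/B(\phi).\tag{4.2}$$

**Lemma 4.1.** *There is an absolute integer $m_0$ with the following property. Let $Q\subset\mathbb R^2$ be open, $M\ge2$ and $0\le\kappa\le M$. Let $\phi\in C^\infty(Q)$ and $a,b\in C_c^\infty(Q)$ have $C^{m_0}$ norms at most $M$, with $\phi\ge1/M$. Then there is a smooth function $Y$ on $\{X:(t,s)\in Q\}$, equal to $\phi$ outside the supports of $a$ and $b$, such that*

$$|Y-\phi|+|\nabla(Y-\phi)|\le M^{m_0}\delta,\qquad|\mathcal RY-\delta^4E(\phi)|\le M^{m_0}\delta^5.$$

*Proof.* We take $Y=\phi+\sum_{k=1}^4\delta^ky_k(t,s,X)$, where the $y_k$ are trigonometric polynomials in $X$ with zero mean. We treat $t,s,X$ as independent, so the derivatives in $\mathcal R$ become $\partial_{X_1}+\delta^4\partial_t$ and $\partial_{X_2}+\delta^2\partial_s$. Write $D=\phi+\kappa$, and let $\langle\cdot\rangle$ be the mean in $X$.

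Then $\mathcal RY$ is a polynomial in $\delta$ without constant term. For $1\le k\le4$ the coefficient of $\delta^k$ is

$$(\partial_{X_1}-D\Delta_X)y_k+F_k,$$

where $F_k$ is determined by $\phi,a,b,y_1,\dots,y_{k-1}$. The operator in this formula multiplies $e^{in\cdot X}$ by $in_1+D|n|^2$, which has modulus at least $1/M$ for $n\in\mathbb Z^2\setminus\{0\}$. We can therefore choose $y_1,\dots,y_4$ successively so that these four coefficients do not depend on $X$. The $y_k$ vanish outside the supports of $a$ and $b$.

The four coefficients now equal their means, which we compute from the flux $q=uYe_1-A(u,Y)\nabla Y$:

$$\langle\mathcal RY\rangle=\delta^4\partial_t\langle q_1\rangle+\delta^2\partial_s\langle q_2\rangle.$$

Since $A=D+\delta((3\phi+2\kappa)U+y_1)+O(\delta^2)$, we have

$$\langle q_1\rangle=\phi+O(\delta),\qquad\langle q_2\rangle=-\delta^2\big(D\phi_s+(3\phi+2\kappa)\langle U\partial_{X_2}y_1\rangle\big)+O(\delta^3).$$

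The first corrector solves $(\partial_{X_1}-D\Delta_X)y_1=-\phi\,\partial_{X_1}U$. As $\partial_{X_1}^2U=\partial_{X_2}^2U=-U$, we find

$$y_1=-\phi\,\frac{U+2D\partial_{X_1}U}{1+4D^2}.$$

Using $\langle U\partial_{X_1}\partial_{X_2}U\rangle=ab/2$, we get $\langle U\partial_{X_2}y_1\rangle=-ab\phi D/(1+4D^2)$. Thus the coefficients of $\delta,\delta^2,\delta^3$ vanish, and that of $\delta^4$ is $E(\phi)$.

The construction involves a fixed finite number of Fourier coefficients. Each is a universal polynomial in $\kappa$, in finitely many derivatives of $\phi,a,b$, and in finitely many quantities $(in_1+D|n|^2)^{-1}$. All these variables are bounded by $M$, which gives the estimates for $m_0$ large enough. □

We shall also use the following immediate consequence of (4.1):

$$|u-1|+|\nabla u|\le C\delta\big(\|a\|_\infty+\|b\|_\infty+M\delta^2\big).\tag{4.3}$$

### 4.2. Loss of the uniform bounds

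**Theorem 4.2.** *Let $K\ge0$, $p_a>0$, $0<\gamma<1/4$ and $0<\eta<1$. For every sufficiently large $\lambda$ there is a smooth gap $u$ with $\|u-1\|_{C^{0,\gamma}}\le\eta$ such that every weak solution of (1.1) satisfies*

$$\min y<\eta p_a,\qquad\max y>p_a/\eta.$$

*If $\gamma<1/5$, we may also require $TV(u)\le\eta$.*

*Proof.* Assume $0\in\Omega$. Choose $\psi\in C_c^\infty(\{t<0\})$ such that $\phi=p_a+\psi_s$ satisfies

$$0<\min\phi<\eta p_a/2,\qquad\max\phi>2p_a/\eta.$$

Define $a,b$ by (4.2) with $g=(\phi+\kappa)\phi_s-\psi_t$. We take $a=1$ on the support of $\psi$, and $a$ supported in a bounded open set $Q\subset\{t<0\}$. Then $E(\phi)=0$.

Let $\nu=\frac12\min\phi$, $\zeta(t)=(1+e^{-\mu t})^{-1}$ and $\phi^\pm=\phi\pm\nu\zeta$. With the same $a$ and $b$,

$$|E(\phi^\pm)\mp\nu\zeta'|\le C\nu\zeta,$$

where $C$ does not depend on $\mu$. Since $\zeta'\ge\mu\zeta/2$ for $t<0$, we can fix $\mu$ so that $\pm E(\phi^\pm)$ has a positive lower bound on $Q$.

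For small $\delta$, Lemma 4.1 provides functions $Y^\pm=\phi^\pm+O(\delta)$ with $\pm\mathcal RY^\pm>0$ over $Q$. We extend them by $\phi^\pm$. Outside the support of $a$ we have $u=1$, $Y^\pm=p_a\pm\nu\zeta$ and

$$\pm\mathcal RY^\pm=\nu\delta^4\zeta'\,(1+O(\delta^4))>0,$$

because $|\zeta''|\le\mu\zeta'$.

The substitution $X=\lambda x$ reduces (1.1) to bearing number one, with the same $K$ and $p_a$. Fix $m\in(4,1/\gamma)$, with $m>5$ if $\gamma<1/5$, and take $\delta=\lambda^{-1/m}$. The grooves then lie in the set $|x_1|\le C\delta^{m-4}$, $|x_2|\le C\delta^{m-2}$, which is contained in $\Omega$ for large $\lambda$. Lemma 2.2 gives $Y^-\le y\le Y^+$, and the inequalities for $y$ follow. Finally, by (4.3),

$$\|u-1\|_{C^{0,\gamma}}\le C\delta^{1-m\gamma},\qquad TV(u)\le C\delta\lambda\,\delta^{2m-6}=C\delta^{m-5}.\qquad\square$$

**Remark 4.3.** If $\alpha<1<\beta$ and $c>0$, Theorem 4.2 applies within the control set $U_{ad}$ of [7]. So neither bound in (1.2) holds uniformly on $U_{ad}$, however small $\beta-\alpha$ and $c$ may be.

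## 5. Application to the continuum equation

We now take $K=0$. Dividing $y$ by $\lambda$ reduces (1.1) to bearing number one, with boundary value $p_a/\lambda$. We therefore work with $\lambda=1$ and small $p_a$. The change of scale $Y(X)\mapsto\epsilon Y(x/\epsilon)$, $u(X)\mapsto u(x/\epsilon)$ leaves the values of $\mathcal RY$ unchanged, which allows us to combine grooves of infinitely many sizes.

The data of the construction are the following.

- A line $\Sigma=\{x_1=\text{const}\}$ and a nonnegative function $\Phi\in C^1(\mathbb R^2)\cap C^2(\mathbb R^2\setminus\Sigma)$. The zero set of $\Phi$ is nowhere dense and does not meet $\partial\Omega$.
- A sequence of disjoint open rectangles $Q_i\subset\mathbb R^2\setminus\Sigma$, called cells, which is locally finite in $\mathbb R^2\setminus\Sigma$.
- For each cell, numbers $\epsilon_i,\delta_i\in(0,1]$ and $M_i\ge2$, and functions $a_i,b_i\in C_c^\infty(Q_i)$. The functions $\phi_i=\Phi/\epsilon_i$, $a_i$, $b_i$ satisfy the hypotheses of Lemma 4.1 with $M=M_i$, in the variables $(t,s)=(\delta_i^4x_1/\epsilon_i,\delta_i^2x_2/\epsilon_i)$.

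We define $u$ on $Q_i$ by (4.1) with $X=x/\epsilon_i$, and put $u=1$ outside the cells.

**Lemma 5.1.** *Suppose that:*

*(i) $E(\phi_i)\ge1/M_i$ on $Q_i$;*

*(ii) the numbers $M_i^{m_0+1}\delta_i$ are at most $1/4$ and tend to zero;*

*(iii) at the points of $\Omega\setminus\Sigma$ outside the cells, $\partial_1\Phi-\nabla\cdot(\Phi\nabla\Phi)\ge0$, with strict inequality where $\Phi>0$.*

*If $p_a\le\frac12\min_{\partial\Omega}\Phi$, then every weak solution satisfies $y\le2\Phi$.*

*Proof.* Let $Y_i$ be given by Lemma 4.1. Set $Y=\epsilon_iY_i(x/\epsilon_i)$ on $Q_i$, and $Y=\Phi$ elsewhere. The corrections $Y-\Phi$ in the different cells have disjoint compact supports, and by (ii) their $C^1$ norms tend to zero. Hence $Y\in C^1$, and also $\Phi/2\le Y\le2\Phi$. Similarly $u$ is continuous, with $|u-1|\le1/2$.

The flux $uYe_1-u^3Y\nabla Y$ is thus continuous everywhere and $C^1$ outside $\Sigma$. Let $f$ be its divergence in $\Omega\setminus\Sigma$. On $Q_i$ we have $f\ge\delta_i^4(1/M_i-M_i^{m_0}\delta_i)>0$. With (iii), this shows that $f\ge0$, and that $f>0$ on the dense open set where $\Phi>0$.

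We cut off a nonnegative test function in a strip around $\Sigma$ and let the strip shrink. The contributions of its two sides cancel in the limit, since the flux is continuous. Monotone convergence then gives $f\in L^1_{loc}(\Omega)$ and $\mathcal RY=f$ in $\Omega$. As $Y\ge p_a$ on $\partial\Omega$, Lemma 2.2 gives $y\le Y$. □

### 5.1. A vacuum of positive measure

We set $\omega(r)=r^{1/4}\log^7(e+1/r)$. In the next construction, successively finer grooves sweep the gas into the holes of a Cantor set of large measure. The resulting jets are too weak to spread before the end of the rectangle, as in the waiting time phenomenon for the porous medium equation [15].

**Theorem 5.2.** *Let $K=0$, $0<\eta<1$, and let $\Pi\subset\Omega$ be a closed rectangle with sides parallel to the axes. There exist a gap $u$ with*

$$|u-1|\le\eta,\qquad|u(x)-u(x')|\le\eta\,\omega(|x-x'|),$$

*a compact set $\mathcal V\subset\Pi$ with $|\mathcal V|\ge(1-\eta)|\Pi|$, and a number $\lambda_0$, such that every weak solution of (1.1) with $\lambda\ge\lambda_0p_a$ vanishes on $\mathcal V$.*

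*Proof.* A dilation changes $\lambda$ and $\omega$ only by bounded factors, so we may take $\Pi=[0,\ell]\times[0,1]$. Fix $\ell'>\ell$ with $[0,\ell']\times[0,1]\subset\Omega$. Let $J>\max(2,1/\ell)$ be a large integer. The constants below do not depend on $J$ or $j$.

*Step 1. The Cantor set.* Cut $[0,1]$ into $2^J$ equal closed intervals, said to be of generation $J$. Each interval of generation $j$ is shrunk about its centre by the factor $1-j^{-2}$ and then bisected, which gives two intervals of generation $j+1$. Their lengths $l_j$ satisfy $2^{-j-1}\le l_j\le2^{-j}$. Let $Z_j$ be the union of the intervals of generation $j$. The set $Z=\bigcap Z_j$ is compact and nowhere dense, and

$$|Z|=\prod_{j\ge J}(1-j^{-2})=1-1/J.$$

Put $\epsilon_j=4^{-j}j^{-8}$. On an interval of generation $j$ with centre $z$, set

$$g_j(x_2)=(\epsilon_j-\epsilon_{j+1})(x_2-z)\chi_j(|x_2-z|),$$

and set $g_j=0$ outside $Z_j$. Here $\chi_j$ is a smooth nonincreasing cutoff, equal to $1$ up to $(1-j^{-2})l_j/2$ and to $0$ beyond $(1-j^{-2}/2)l_j/2$, with $|\chi_j^{(k)}|\le C_k(2^jj^2)^k$. Then

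$$g_j'\le\epsilon_j-\epsilon_{j+1},\ \text{ with equality on }Z_{j+1},\qquad|g_j^{(k)}|\le C_k\epsilon_j2^{-j}(2^jj^2)^k.\tag{5.1}$$

*Step 2. The function $\Phi$.* Let $t_j=1/J-1/j$. Let $\zeta_j$ be a smooth nondecreasing function which passes from $0$ to $1$ in the middle third of $[t_j,t_{j+1}]$, with $|\zeta_j^{(k)}|\le C_kj^{2k}$. Let $\zeta_*$ be a fixed smooth nondecreasing function passing from $0$ to $1$ in $[\ell,\ell']$. Define

$$W(x)=\epsilon_J(1+\zeta_*(x_1))-\sum_{j\ge J}\zeta_j(x_1)g_j'(x_2),\qquad\Phi=e^{x_1}W.$$

By (5.1), the $j$-th term of the series has $C^2$ norm at most $Cj^{-2}$. Hence $\|W\|_{C^2(\mathbb R^2)}\le C/J$. By telescoping we also see that:

- $W\ge0$ everywhere, and $W>0$ if $x_2\notin Z$;
- $W\ge\epsilon_J$ on $\partial\Omega$;
- $W=0$ on $\mathcal V=[1/J,\ell]\times Z$.

Since $W\ge0$ on $\mathbb R^2$, Taylor's formula gives $|\nabla W|^2\le2\|D^2W\|_\infty W$. Consequently

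$$|\partial_1(\Phi\partial_1\Phi)|+|\partial_2(\Phi\partial_2\Phi)|\le C\Phi/J\le\Phi/2\quad\text{in }\Omega.\tag{5.2}$$

*Step 3. The cells.* We take $\Sigma=\{x_1=1/J\}$. The cells of generation $j$ are the products of $(t_j,t_{j+1})$ with the interiors of the intervals of generation $j$. Outside the cells $\partial_1W\ge0$, so $\partial_1\Phi\ge\Phi$, and (5.2) gives (iii).

On a cell of generation $j$ we use $\epsilon_j$ and $\delta_j=\epsilon_j^{1/4}$. The slow variables are then $t=x_1$ and $s=x_2/\sqrt{\epsilon_j}$. There $W=\epsilon_j-\zeta_jg_j'\ge\epsilon_{j+1}$, so $\phi=\Phi/\epsilon_j\ge1/C$. We apply (4.2) to

$$g=\epsilon_j^{-3/2}e^{x_1}\zeta_j'(x_1)g_j(x_2),$$

taking for $a$ a product of rescaled standard cutoffs supported in the cell. We have $\phi_t+g_s=\phi$, and (5.2) gives $E(\phi)\ge\phi/2\ge1/C$.

Since $\sqrt{\epsilon_j}=2^{-j}j^{-4}$, we get $|a|+|b|\le Cj^6$ from (5.1). In the bounds for the cutoffs and for $g_j$, each derivative in $t$ contributes a factor $Cj^2$ and each derivative in $s$ a factor $Cj^{-2}$. We may therefore take $M_j=j^{m_1}$ with a fixed $m_1$, large enough for (i) to hold. As $\delta_j$ decays exponentially and each generation is finite, (ii) holds for large $J$. Lemma 5.1 gives $y=0$ on $\mathcal V$ for all small $p_a$.

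*Step 4. Regularity of the gap.* Let $v$ be the part of $u-1$ supported in one cell of generation $j$. By (4.3) and $J\le j\le\log(1/\epsilon_j)$,

$$|v|+\epsilon_j|\nabla v|\le Cj^6\epsilon_j^{1/4}\le CJ^{-1}\omega(\epsilon_j).$$

For $r=|x-x'|$ this gives

$$|v(x)-v(x')|\le CJ^{-1}\omega(\epsilon_j)\min(1,r/\epsilon_j)\le CJ^{-1}\omega(r).$$

At most two cells contribute to $u(x)-u(x')$. All the conclusions follow for $J$ large. □

### 5.2. A vacuum point under a gap of bounded variation

**Theorem 5.3.** *Let $K=0$, $0<\gamma<1/5$, $0<\eta<1$ and $x_0\in\Omega$. There exist a gap $u\in W^{1,1}(\Omega)$ with $\|u-1\|_{C^{0,\gamma}}\le\eta$ and a number $\lambda_0$, such that every weak solution of (1.1) with $\lambda\ge\lambda_0p_a$ vanishes at $x_0$.*

*Proof.* We take $x_0=0$ and use the dilations $S_r(t,s)=(r^{1-4\gamma}t,r^{1-2\gamma}s)$.

*Step 1. A self-similar profile.* Outside the origin, define $\rho>0$ by $|S_{1/\rho}(t,s)|=1$. The function $\rho$ is smooth there and satisfies $\rho\circ S_r=r\rho$, $t\rho_t\ge0$ and $|\rho_t|\le C\rho^{4\gamma}$. For $C_1$ large we thus have

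$$\partial_t\phi_0\ge2\rho^{4\gamma},\qquad\text{where }\phi_0=\rho+C_1t\rho^{4\gamma}.$$

We must correct the sign of $\phi_0$. The set $\{\phi_0\le0\}$ lies in $\{t<0,\ \rho^{1-4\gamma}\le C_1|t|\}$. It is covered by the images under $S_{2^j}$, $j\in\mathbb Z$, of its compact part $F$ where $-2^{1-4\gamma}\le t\le-1$.

Let $I=(-1,-2^{4\gamma-1})$. Choose nonnegative $\zeta\in C_c^\infty(-\infty,0)$ and $\chi\in C_c^\infty(\mathbb R)$ such that $\zeta'\ge0$ outside a compact subset of $I$, and $\Psi=\zeta(t)\chi(s)$ satisfies $\phi_0+\Psi>0$ on $F$. Choose $\zeta_1\in C_c^\infty(I)$ with $\zeta_1\ge\max(-\zeta',0)$.

For any $\nu>0$ there is $\chi_1\in C_c^\infty(\mathbb R)$ with $\chi_1'\ge\chi-\nu$: subtract from $\chi$ a wide, low bump with the same integral, and integrate. Since $\rho\ge1/2$ for $t\in I$, the function $\Gamma=\zeta_1(t)\chi_1(s)$ satisfies, for small $\nu$,

$$\Psi_t+\Gamma_s\ge-\nu\zeta_1\ge-\rho^{4\gamma}\mathbf 1_I(t).$$

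We set

$$\phi=\phi_0+\sum_{j\in\mathbb Z}2^{-j}\Psi\circ S_{2^j},\qquad g=\sum_{j\in\mathbb Z}2^{-j(1+2\gamma)}\Gamma\circ S_{2^j}.$$

Outside the origin these sums are locally finite, and $\phi>0$. The intervals $2^{-j(1-4\gamma)}I$ are disjoint, so $\phi_t+g_s\ge\rho^{4\gamma}$. From $\phi\circ S_2=2\phi$ we deduce

$$\phi\le C\rho,\quad|\phi_s|\le C\rho^{2\gamma},\quad|\phi_t|+|(\phi\phi_s)_s|\le C\rho^{4\gamma},\quad|(\phi\phi_t)_t|\le C\rho^{8\gamma}.$$

In particular $\phi$ extends to a $C^1$ function with $\phi(0)=0$. We now replace $\phi,\rho,g$ by $\phi(t,\theta s)$, $\rho(t,\theta s)$, $\theta^{-1}g(t,\theta s)$, with a small fixed $\theta>0$. This preserves all the preceding bounds and gives

$$\phi_t+g_s-(\phi\phi_s)_s\ge\tfrac12\rho^{4\gamma}.\tag{5.3}$$

*Step 2. The cells.* For small $\epsilon>0$ let $\Phi(x)=\epsilon\phi(x_1,x_2/\sqrt\epsilon)$ and $\Sigma=\{x_1=0\}$. Let $Q=I\times(-s_0,s_0)$ contain the part of the support of $g$ where $t\in I$, and define $a,b$ on $Q$ by (4.2). We take

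$$Q_j=\{x:\ S_{2^j}(x_1,x_2/\sqrt\epsilon)\in Q\},\qquad\epsilon_j=2^{-j}\epsilon,\qquad\delta_j=2^{-j\gamma}\epsilon^{1/4},\qquad j\ge j_0.$$

Here $j_0$, independent of $\epsilon$, is chosen so that $Q_j$ does not meet $\bar\Omega$ for $j<j_0$.

The slow variables of $Q_j$ are exactly $S_{2^j}(x_1,x_2/\sqrt\epsilon)$, and in these variables $\Phi/\epsilon_j=\phi$. So the same $\phi,a,b,M$ serve in every cell. Condition (i) follows from (5.3) for $M$ large, and (ii) holds for $\epsilon$ small. In $\Omega$, outside the cells and $\Sigma$, (5.3) gives

$$\partial_1\Phi-\nabla\cdot(\Phi\nabla\Phi)\ge\epsilon\rho^{4\gamma}\big(\tfrac12-C\epsilon\rho^{4\gamma}\big).$$

On $\Omega$ we have $\rho^{1-2\gamma}\le C\epsilon^{-1/2}$, hence $\epsilon\rho^{4\gamma}\le C\epsilon^{(1-4\gamma)/(1-2\gamma)}$. Thus (iii) holds for small $\epsilon$, and Lemma 5.1 gives $y(0)=0$ for all small $p_a$.

*Step 3. Regularity of the gap.* By (4.3), $|u-1|+\epsilon_j|\nabla u|\le C\delta_j$ on $Q_j$. The area of $Q_j$ is $|Q|\epsilon_j^2\delta_j^{-6}$. Therefore

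$$\|u-1\|_{C^{0,\gamma}}\le C\epsilon^{1/4-\gamma},\qquad\sum_j\int_{Q_j}|\nabla u|\,dx\le C\epsilon^{-1/4}\sum_{j\ge j_0}2^{-j(1-5\gamma)}<\infty.$$

It remains to take $\epsilon$ small. □

Two borderline questions remain open. We do not know whether (1.2) holds for every gap in $U_{ad}\cap C^{0,1/5}(\bar\Omega)$, nor how small the power of the logarithm can be made in Theorem 5.2. By Theorem 3.4 it cannot be zero.
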